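\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\ex}{ex}

\title{Fully Dynamic PageRank:\\ Polylogarithmic Update Time in $L_p$ for Every $p>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to explicitly maintain the PageRank vector $\pi$ of a directed graph under edge insertions and deletions, for a constant jump probability. Jayaram, Łącki, Mitrović, Onak and Sankowski showed that multiplicative and $L_1$ approximations both require nearly linear update time, and asked whether their lower bounds can be bypassed.

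We show that $L_1$ is the only hard $L_p$ norm. For every fixed $p>1$ we maintain a vector $\tpi$ with $\|\tpi-\pi\|_p\le\alpha\|\pi\|_p$ in $\tO(\alpha^{-\max\{2,\,p/(p-1)\}})$ worst-case time per update, on arbitrary directed graphs. For $p\le 2$ and large $n$ this is optimal up to logarithmic factors. More generally, for every symmetric norm we determine the optimal update time, up to a factor $\tO(\alpha^{-2})$ and a constant factor in the accuracy. Whenever the current PageRank follows a power law with rank exponent below $1$, the same algorithm gives an $L_1$ approximation in polylogarithmic time, and a multiplicative approximation for most of the top $k$ vertices, for all $k$ at once.

Finally, we extend the $L_p$ guarantee to the stationary distribution of any dynamic Markov chain with a known bound on its mixing time. The update time is polynomial in this bound, $1/\alpha$ and $\log n$. All our algorithms succeed with high probability against an oblivious adversary, and the lower bounds are unconditional.
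\end{abstract}

\section{Introduction}

PageRank~\cite{BP98} assigns to a directed graph on $n$ vertices a probability vector $\pi\in\R^n$ that measures how central each vertex is. The graphs to which it is applied change all the time, so one would like to keep an estimate $\tpi$ up to date at a small cost per change. We consider the \emph{fully dynamic} setting, in which edges are both inserted and deleted. We ask for \emph{explicit} maintenance: all entries of $\tpi$ are stored in memory after every update.

Bahmani, Chowdhury and Goel~\cite{BCG10} gave an efficient algorithm for edges arriving in random order. It stores $\tO(n)$ random walks and repairs those affected by an update. Lofgren~\cite{Lof14} showed that this algorithm is slow for adversarial orders. Jayaram, Łącki, Mitrović, Onak and Sankowski~\cite{JLM24} then proved lower bounds for all explicit algorithms. A multiplicative approximation of every entry needs $\Omega(n^{1-\delta})$ amortized time for each $\delta>0$, even under insertions only. An $L_1$ approximation is cheap when all updates are of one kind, but it needs $\Omega(n/\log n)$ time in the fully dynamic setting. Their fully dynamic algorithm is therefore limited to undirected graphs. They asked whether the lower bounds can be bypassed, for instance by going beyond worst-case bounds or by restricting the class of graphs.

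This leaves open what \emph{can} be maintained about the PageRank of a fully dynamic directed graph in polylogarithmic time. We answer the question for every \emph{symmetric norm}, that is, every norm invariant under permuting coordinates and changing their signs. We say that $\tpi$ has \emph{relative error $\alpha$} in such a norm if
\[
\|\tpi-\pi\|\le\alpha\|\pi\|.
\]
For $L_1$ this is the additive approximation of~\cite{JLM24}. The factor $\|\pi\|$ matters for other norms. For example, $\|\pi\|_2$ can be as small as $n^{-1/2}$, and then even the zero vector has small absolute error.

\subsection{Our contributions}

The jump probability $\eps\in(0,1)$ is a constant. The notation $\tO$ hides factors polylogarithmic in $n$ and the other parameters. \emph{All upper bounds assume an oblivious adversary.} Their error and time guarantees hold with high probability at each update, and no running time is amortized.

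\subsubsection{Approximation in Norm}

Our first result shows that the linear lower bound disappears as soon as $p>1$.

\begin{theorem}\label{thm:lp}
Fix $p\in(1,\infty]$, and let $q=p/(p-1)$, with $q=1$ for $p=\infty$. For every $\alpha\in(0,1)$, the PageRank of a fully dynamic directed graph can be explicitly maintained with relative $L_p$ error $\alpha$ in $\tO(\alpha^{-\max\{2,q\}})$ time per update, with high probability against an oblivious adversary. Every explicit algorithm with this guarantee needs $\Omega(\min\{n,\alpha^{-q}\})$ amortized time.
\end{theorem}

In particular, relative Euclidean error $\alpha$ costs $\tO(\alpha^{-2})$ per update. To our knowledge, no $n^{o(1)}$ bound for relative error was known in this setting for any $p$.

For a general symmetric norm, the answer depends on how much the norm shrinks when mass is spread out. For a vector $x$ and an integer $s\ge1$, define the \emph{$s$-spread} $x^{[s]}\in\R^n$ as follows: split each $|x_i|$ into $s$ equal parts, and keep the $n$ largest parts, in sorted order. Let $\sigma(\alpha)$ be the least $s\le n$ such that $\|x^{[s]}\|\le\alpha\|x\|$ for all $x\in\R^n$. If there is no such $s$, let $\sigma(\alpha)=n$.

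\begin{theorem}\label{thm:sym}
There is $c_1=c_1(\eps)>0$ such that the following holds for every symmetric norm on $\R^n$ and every $\alpha\in(0,1)$. The PageRank of a fully dynamic directed graph can be explicitly maintained with relative error $\alpha$ in $\tO(\sigma(c_1\alpha)/\alpha^2)$ time per update, with high probability against an oblivious adversary. Every explicit algorithm with this guarantee needs $\Omega(\sigma(\alpha/c_1))$ amortized time.
\end{theorem}

For $\alpha<1$ we have $\sigma(\alpha)=n$ in $L_1$ and $\sigma(\alpha)=\min\{n,\lceil\alpha^{-q}\rceil\}$ in $L_p$. For the norm that sums the $k$ largest absolute values, $\sigma(\alpha)=\min\{n,\lceil k/\alpha\rceil\}$.

\subsubsection{Approximation of Individual Vertices}

The algorithm behind both theorems is given only a time budget, and it does not know the norm. It also has a guarantee for each vertex. Define the \emph{load} of an edge $uv$ as $f_{uv}=\pi_u/d_u$, where $d_u$ is the out-degree of $u$.

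\begin{theorem}\label{thm:main}
For every integer $s\ge1$ and $\alpha\in(0,1)$, there is an algorithm that explicitly maintains a vector $\tpi$ for a fully dynamic directed graph as follows. With high probability against an oblivious adversary, an update takes $\tO(s/\alpha+1/\alpha^2)$ time, and afterwards
\[
|\tpi_v-\pi_v|\le\alpha\pi_v+\rho_v\qquad\text{for all }v,
\]
where $\rho\ge0$ satisfies $\|\rho\|\le\frac5\eps\|f^{[s]}\|\le\frac5\eps\|\pi^{[s]}\|$ in all symmetric norms simultaneously.
\end{theorem}

Thus heavily loaded edges are the only obstacle to a multiplicative approximation. Theorem~\ref{thm:lb} shows that an error of order $\|\pi^{[s]}\|$ is in general unavoidable with $o(s)$ time per update.

Taking the $L_\infty$ norm gives $\rho_v\le5\|f\|_\infty/(\eps s)$. In an undirected or Eulerian graph, the vector $(d_u/n)_u$ is invariant under the simple random walk and dominates the uniform distribution, so all loads are at most $1/n$. Choosing $s=\Theta(1/\alpha)$ then recovers the undirected result of~\cite{JLM24}, up to logarithmic factors.

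The PageRank of real networks has been observed to follow a power law~\cite{PRU02,BCG10}. Write $\pi^*_j$ for the $j$-th largest entry of $\pi$. We say that $\pi$ follows a \emph{$(\gamma,K)$-power law} if $1/K\le\pi^*_j\,j^\gamma n^{1-\gamma}\le K$ for all $j$. In such a graph one edge may carry $n^\gamma$ of the walks of~\cite{BCG10}. Nevertheless, the $L_1$ lower bound of~\cite{JLM24} can be bypassed.

\begin{corollary}\label{cor:power}
Fix $\gamma\in(0,1)$ and $K\ge1$. With $\tO(\alpha^{-1-2/(1-\gamma)})$ time per update, the algorithm of Theorem~\ref{thm:main} has the following guarantees, with high probability against an oblivious adversary, whenever the current $\pi$ follows a $(\gamma,K)$-power law:
\begin{enumerate}
\item $\|\tpi-\pi\|_1\le\alpha$;
\item for every $k$, at least $(1-\alpha)k$ of the $k$ vertices of highest PageRank have $|\tpi_v-\pi_v|\le\alpha\pi_v$.
\end{enumerate}
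Nothing is assumed about the earlier graphs in the sequence.
\end{corollary}

\subsubsection{Rapidly Mixing Markov Chains}

Random jumps are not essential, as rapid mixing is enough. In the next theorem, an update replaces one row of a transition matrix. We assume that any row of the current matrix can be sampled from in $\tO(1)$ time, as is the case for a weighted graph stored in balanced search trees.

\begin{theorem}\label{thm:chain}
Consider a Markov chain on $n$ states under row updates, whose mixing time never exceeds a known bound $\tmix$, and let $\pi$ be its stationary distribution. For every integer $s\ge1$ and $\alpha\in(0,1)$, one can explicitly maintain a vector $\tpi$ in $\tO(s\,\tmix^3/\alpha^2)$ time per update such that, with high probability against an oblivious adversary,
\[
(1-\alpha)\pi_v-\rho_v\le\tpi_v\le(1+\alpha)\pi_v\qquad\text{for all }v,
\]
where $\|\rho\|\le\tO(\tmix)\cdot\|\pi^{[s]}\|$ in all symmetric norms. In particular, for fixed $p>1$, relative $L_p$ error $\alpha$ costs $\tO(\tmix^{q+3}/\alpha^{q+2})$ time per update.
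\end{theorem}

We leave open the case of an adaptive adversary, and the exponent of $\alpha$ in Theorem~\ref{thm:lp} for $p>2$. We have not optimized logarithmic factors.

\subsection{Related Work}

Besides~\cite{JLM24}, the closest work is that of Peng, Sachdeva, Yang and Zhao~\cite{PSYZ26}. They maintain an entrywise approximation of the stationary distribution of a rapidly mixing directed graph, provided that this distribution is close to uniform. They also show that without this condition, entrywise approximation needs $n^{1/2-o(1)}$ update or query time under the OMv conjecture. Theorem~\ref{thm:chain} shows that rapid mixing alone suffices for relative $L_p$ error, $p>1$. Its $L_\infty$ bound on $\rho$ also gives an entrywise approximation in the nearly uniform case.

Dynamic push algorithms have been analyzed in undirected graphs, with error proportional to the degree~\cite{ZLG16,BHJ26}. Haeupler and Paramonov~\cite{HP26} maintain random walks against an adaptive adversary, and bound the resulting estimate from above in terms of past PageRank values.

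In the static setting, Yang, Liao, Pan, Wang and Li~\cite{YLP26} show that \emph{absolute} $L_p$ error $\alpha$ needs $\Theta(\alpha^{-\max\{2,q\}})$ graph queries for $p>1$. For relative error, their estimator can need $\Omega(n)$ samples. Theorem~\ref{thm:lp} attains relative error with the same exponents, per update. Weare and Webber~\cite{WW23} bound the error of a static sparsified iteration in terms of the sorted solution vector.

Several of our ingredients have precedents. The resampling rules come from~\cite{BCG10,JLM24}, and the two alternating stars in our lower bound come from~\cite{JLM24}. Storing random moves in stacks at the vertices goes back to Diaconis and Fulton~\cite{DF91} and Wilson~\cite{Wil96}. Merging samples into heavier ones is used in weighted ensemble simulation~\cite{HK96} and in quantile sketches~\cite{KLL16}. The spread is a normalized form of the dilation operator of interpolation theory~\cite{BS88}. Theorem~\ref{thm:sym} is in the spirit of the streaming characterization of symmetric norms in~\cite{BBC17}.

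\subsection{Why Walks of Equal Weight Do Not Suffice}

When $\pi$ is nearly uniform, an estimate of small relative $L_2$ error has $\Omega(n)$ nonzero entries, so about $n$ walks are needed. In the example of~\cite[Section~1.3]{JLM24}, a constant fraction of all walks use one edge, and deleting it reroutes all of them. In that graph $\|\pi\|_2=\Omega(1)$, so a few walks would have been enough. A single graph, however, can have edges of every load, and the loads change over time.

We let the graph determine the weights. In each step, a vertex $u$ sends at most $Bd_u$ tokens of each weight, for a parameter $B$. It merges the others in pairs into tokens of twice the weight, like a carry in binary addition. An edge then holds $\tO(B)$ tokens whatever its load. Moreover, one token more or less at a vertex changes either one sent token or one carry, never both, so changes do not multiply as they propagate. Finally, heavy tokens are created only at the tails of heavily loaded edges, which bounds the error that they introduce.

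\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:alg} describes the algorithm and bounds its update time. Section~\ref{sec:error} analyzes its error and completes the results on PageRank. Section~\ref{sec:chain} treats general Markov chains.

\section{Preliminaries}\label{sec:prelim}

The graph $G=(V,E)$ has $n\ge2$ vertices and $m\le\mathrm{poly}(n)$ edges. Loops and parallel edges are allowed. As usual, $d_u\ge1$ for all $u$ at all times. Put $\beta=1-\eps$.

A \emph{PageRank walk} stops with probability $\eps$ before each step, and otherwise follows a uniformly random outgoing edge. Let $q_i(u)$ be the probability that such a walk, started at a uniform vertex, makes at least $i$ steps and is at $u$ after step $i$. The PageRank $\pi=\eps\sum_{i\ge0}q_i$ is the distribution of the vertex where this walk stops. Note that $\pi_v\ge\eps/n$.

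\emph{With high probability} means with probability at least $1-n^{-c}$, for any prescribed constant $c$. Our guarantees therefore hold simultaneously over polynomially many updates.

For a vector $x$, let $x^*_1\ge x^*_2\ge\cdots$ be the absolute values of its entries, followed by zeros. Thus $x^{[s]}_j=x^*_{\lceil j/s\rceil}/s$. For real $k,t>0$ define
\[
\Top_x(k)=\int_0^k x^*_{\lceil y\rceil}\,dy,\qquad \ex_x(t)=\sum_j(x^*_j-t)_+ .
\]
For integer $k$, $\Top_x(k)$ is the sum of the $k$ largest absolute values. The following facts are immediate.
\begin{itemize}
\item[(T1)] $\Top_x$ is nondecreasing and concave, so $\Top_x(rk)\le r\Top_x(k)$ for $r\ge1$. Also, $k\,x^*_{\lceil k\rceil}\le\Top_x(k)$.
\item[(T2)] If exactly $\kappa$ of the $x^*_j$ exceed $t$, then $\Top_x(\kappa)=\kappa t+\ex_x(t)$. Hence $\ex_x(t)\le\Top_x(k)$ whenever $\kappa\le k$, and in particular whenever $t\ge x^*_{\lceil k\rceil}$.
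\item[(T3)] $\Top_{x^{[s]}}(k)=\Top_x(k/s)$ for $k\le n$.
\end{itemize}
The load vector $f$ arises by splitting the entries of $\pi$, so $\Top_f\le\Top_\pi$ and $\ex_f\le\ex_\pi$.

\begin{proposition}[Ky Fan dominance; see {\cite[Chapter IV]{Bha97}}]\label{prop:fan}
If $x,y\in\R^n$ and $\Top_x(k)\le\Top_y(k)$ for $k=1,\dots,n$, then $\|x\|\le\|y\|$ in every symmetric norm.
\end{proposition}

In particular, $\|x^{[s]}\|$ is nonincreasing in $s$, and $\|f^{[s]}\|\le\|\pi^{[s]}\|$. We also use a standard form of Freedman's inequality.

\begin{proposition}[\cite{Fre75}]\label{prop:mart}
Let $M$ be a finite sum of martingale differences, each of absolute value at most $w$, and let $W$ be the sum of their conditional variances. For fixed $a\in(0,1/w]$ and $\tau>0$, we have $|M|\le aW+\tau/a$ with probability at least $1-2e^{-\tau}$.
\end{proposition}

Indeed, $e^y\le1+y+y^2$ for $|y|\le1$ gives $\E\exp(\pm aM-a^2W)\le1$, and Markov's inequality applies. As a special case, a sum of independent $0/1$ variables with mean $\mu$ is within $a\mu+\tau/a$ of $\mu$ with the same probability, for fixed $a\in(0,1]$.

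\section{Lower Bounds}\label{sec:lb}

We construct a hard instance for every prescribed shape $z$ of the PageRank vector.

\begin{theorem}\label{thm:lb}
Let $c_0=\beta^3/2560$. Fix a symmetric norm on $\R^n$ with $n\ge16$, a probability vector $z\in\R^n$, and an integer $1\le s\le n$. There is a graph with $O(n)$ edges and a random sequence of $4n$ updates such that:
\begin{enumerate}
\item $\Top_\pi\le4\Top_z$, and hence $\|\pi\|\le4\|z\|$, at all times;
\item if an explicit algorithm satisfies $\|\tpi-\pi\|\le c_0\|z^{[s]}\|$ with probability at least $2/3$ at each time, then it changes $\Omega(s)$ entries of $\tpi$ per update in expectation, on average over the sequence.
\end{enumerate}
\end{theorem}

Assume that $z$ is sorted in nonincreasing order. We may also assume $s\le n/16$: otherwise we replace $s$ by $\lfloor n/16\rfloor\ge s/32$, which does not decrease $\|z^{[s]}\|$. Let $k=\lceil n/(16s)\rceil$, so that $n/16\le ks\le n/8$.

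\paragraph{The Graph.}
There are $k$ disjoint \emph{switches}. Switch $i$ has $m_i=\lfloor nz_i/4\rfloor+1$ \emph{sources}. One source is the \emph{hub}, and every other source has a single edge, to the hub. The switch also has two stars. Each consists of a center with edges to $s$ leaves, and each leaf has a self-loop. The hub has an edge to exactly one of the two centers. This uses at most $n/4+3k+2ks<n$ vertices. The remaining vertices only have self-loops.

\paragraph{Update Sequence.}
To \emph{flip} a switch, we insert the edge from its hub to the other center and delete the old one. We flip each switch at a rate proportional to its share of the norm, defined as follows.

Let $y$ be $z^{[s]}$ with all but the first $ks$ entries set to zero. It has $k$ blocks, and block $i$ consists of $s$ entries equal to $z_i/s$. Since $16ks\ge n$, we have $\|y\|\ge\|z^{[s]}\|/16$. By duality, there is a vector $\phi$ with $\langle\phi,y\rangle=\|y\|$ and $\langle\phi,x\rangle\le\|x\|$ for all $x$. By sign symmetry we can take $\phi\ge0$. Write $y_I$ for the restriction of $y$ to a set $I$ of blocks. The numbers $a_i=\langle\phi,y_{\{i\}}\rangle/\|y\|$ form a probability distribution, and
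\begin{equation}\label{eq:dual}
\|y_I\|\ge\langle\phi,y_I\rangle=a(I)\,\|y\|,\qquad\text{where }a(I)=\sum_{i\in I}a_i.
\end{equation}
The sequence consists of $2n$ flips, of switches drawn independently from $a$.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Walks that do not start at a source contribute at most $2/n$ to the PageRank of any vertex. Walks from the sources of switch $i$ stay in that switch and have total probability at most $z_i/4+1/n$. Any $j$ vertices meet at most $j$ switches. Hence $\Top_\pi(j)\le\Top_z(j)/4+3j/n\le4\Top_z(j)$ for $j=1,\dots,n$, which is the first claim.

A walk from a source reaches a leaf with probability at least $\beta^3$, and then it stops there. So a flip of switch $i$ changes the PageRank of each of its $2s$ leaves by the same absolute amount $\delta_i>0$, where $\delta_i\ge\beta^3z_i/(4s)$.

Call switch $i$ \emph{wrong} if at least $s/2$ of its leaves $v$ have $|\tpi_v-\pi_v|\ge\delta_i/2$. Let $I$ be the set of wrong switches. Keeping at least half of the entries in each block of $y_I$ retains at least half of its norm. Therefore, by~\eqref{eq:dual},
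\[
\|\tpi-\pi\|\ge\frac{\beta^3}{8}\cdot\frac{\|y_I\|}{2}\ge\frac{\beta^3}{256}\,a(I)\,\|z^{[s]}\| .
\]
Thus $a(I)\le1/10$ whenever the algorithm meets its error bound. Call a flip \emph{bad} if its switch is wrong just before it. The switch is drawn independently of the past, so a flip is bad with probability at most $\frac13+\frac23\cdot\frac1{10}=\frac25$.

There are at least $2n-k$ pairs of consecutive flips of the same switch, and each flip lies in at most two pairs. The expected number of pairs without a bad flip is therefore at least $2n-k-8n/5\ge n/4$. Take such a pair, for switch $i$, and compare the moments just before its two flips. More than $s$ leaves have error below $\delta_i/2$ at both moments, while their PageRanks differ by $\delta_i$. Their estimates must have changed in between. Different pairs account for different changes, so the expected total is at least $ns/4$.
\end{proof}

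\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:lp} and~\ref{thm:sym}]
Let $c_1=\min\{c_0/4,\eps/10\}$ and $s=\sigma(\alpha/c_1)-1$. We may assume $s\ge1$ and $n\ge16$. By the definition of $\sigma$, some probability vector $z$ has $\|z^{[s]}\|>(\alpha/c_1)\|z\|$. On the instance for $z$, the permitted error is $\alpha\|\pi\|\le4\alpha\|z\|\le c_0\|z^{[s]}\|$, so Theorem~\ref{thm:lb} applies.

For $L_p$ we have $\|x^{[s]}\|_p\le s^{-1/q}\|x\|_p$, with equality for a standard basis vector when $s\le n$. Hence $\sigma(\alpha/c_1)=\min\{n,\lceil(c_1/\alpha)^q\rceil\}$.
\end{proof}

\section{Approximating PageRank by Maintaining Weighted Tokens}\label{sec:alg}

\paragraph{Setup.}
The algorithm takes an integer \emph{budget} $b\ge1$. For a sufficiently large constant $C$, let
\[
\tau=C\ln\frac{nb}{\eps},\qquad
\ell=\Big\lceil\frac1\eps\ln\frac{nb}{\eps}\Big\rceil,\qquad
H=\lceil\log_2n\rceil+1,\qquad
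B=\Big\lceil\frac{16\,b\,\tau H^2\ell}{\eps}\Big\rceil .
\]
A \emph{station} is a triple $(u,i,j)$ of a vertex $u$, a \emph{layer} $0\le i<\ell$ and a \emph{level} $0\le j<H$. Its \emph{rank} is $i+j$. A token of level $j$ has weight $w_j=2^j/(nB)$. We maintain an outcome of the following static process.

\begin{quote}
\textbf{Algorithm 1 (the token process).}
Place $B$ tokens at each station $(u,0,0)$. Process the stations in order of rank. A station $(u,i,j)$ that has received $c$ tokens acts as follows.
\begin{enumerate}
\item It \emph{sends} $F=\min\{c,Bd_u\}$ tokens, and each makes an independent \emph{move}. With probability $\eps$ the token stops at $u$. Otherwise it follows a uniformly random edge $uu'$ to the station $(u',i+1,j)$, and it vanishes if $i+1=\ell$.
\item It merges the other tokens in pairs, and \emph{carries} the resulting $\lfloor(c-F)/2\rfloor$ tokens to $(u,i,j+1)$. An unpaired token is \emph{discarded}.
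\end{enumerate}
The estimate $\tpi_v$ is the total weight of the tokens that stop at $v$.
\end{quote}

The initial weight is $1$, and weight is never created. Since $Bw_{H-1}\ge1$, a station of the top level sends all its tokens. Both moves and carries go from one rank to the next, so the process is well defined.

Each station stores its counter $c$, its carry, and a stack of its $F$ moves. Each edge stores the list of moves that use it. Tokens have no identity, and no walks are stored. At most $nB$ moves are made in each layer, so the space and the preprocessing time are $\tO(m+nb)$.

\subsection{Edge Insertions and Deletions}

Let $e$ be the updated edge and $u$ its tail. We first correct the moves stored at the $\ell H$ stations of $u$.
\begin{itemize}
\item \emph{Insertion.} Select each stored move independently with probability $1/d_u$, where $d_u$ is the new degree. Redirect along $e$ every selected move that is not a stop. By skipping a geometric number of stack positions at a time, this takes $\tO(1)$ time per station and per selected move.
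\item \emph{Deletion.} Redirect each move that uses $e$ along an independent, uniformly random remaining edge out of $u$.
\end{itemize}
Each redirection decrements one counter and increments another, unless it occurs in the last layer.

We then \emph{repair}, in order of rank, all stations of $u$ and all stations whose counter has changed. To repair a station, we recompute $F$ and the carry. We pop moves from its stack, or push fresh random moves, until the height is $F$. We pass the resulting changes on to $\tpi$ and to the counters of the next rank.

\subsection{Correctness and Update Time}

\begin{lemma}\label{lem:dist}
After any fixed sequence of updates, the stored state is distributed as the outcome of Algorithm~1 on the current graph.
\end{lemma}

\begin{proof}
After the repair, all counters, carries and stack heights obey the rules of Algorithm~1. It remains to check the law of the moves.

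Give each station its own stream of randomness, and order the stations by rank, breaking ties arbitrarily. By induction on the rank, the entire history of the stack height of a station is determined by the updates and the streams of stations of smaller rank. Fix a station and condition on the streams of all earlier stations. Its stack then undergoes a fixed sequence of pushes, pops, insertion steps and deletion steps.

Each of these operations keeps the moves independent and correctly distributed. This is clear for pushes and pops. After an insertion that raises the degree to $d$, a move that is not a stop uses the new edge with probability $1/d$, and a given old edge with probability $\frac1{d-1}(1-\frac1d)=\frac1d$. After a deletion that lowers the degree to $d$, it uses a given remaining edge with probability $\frac1{d+1}(1+\frac1d)=\frac1d$. So, given the current contents of the earlier stations, the stack consists of $F$ independent moves, as in Algorithm~1.
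\end{proof}

\begin{lemma}\label{lem:time}
With high probability, an update takes $\tO(b)$ time.
\end{lemma}

\begin{proof}
Call a change by one token, to a counter or to an entry of $\tpi$, a \emph{signal}. Given the stack height of a station of $u$, the number of moves selected or redirected there is binomial with mean at most $B$. With high probability it is at most $2B+\tau\le3B$. So the redirections produce at most $6B$ signals per station of $u$.

Now consider the pair consisting of $F$ and the carry. Changing $c$ by one changes at most one of these two numbers, and by at most one. Changing $d_u$ by one changes each of them by at most $B$. Hence every station emits at most as many signals as it receives, plus at most $8B$ if it is a station of $u$.

Signals to counters go from one rank to the next. By induction, each rank emits at most $8B\ell H$ signals. There are fewer than $\ell+H$ ranks, and each signal costs $\tO(1)$ time. The total is $\tO(B\ell H(\ell+H))=\tO(b)$.
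\end{proof}

\section{Near-Optimal Approximation in Symmetric Norms}\label{sec:error}

By Lemma~\ref{lem:dist}, it suffices to analyze Algorithm~1 on a fixed graph. We reveal the moves layer by layer, which does not change their distribution. Define
\[
\lambda_j=Bw_j=\frac{2^j}{n},\qquad t_j=\frac{\eps\lambda_j}{8},\qquad\theta_j=\frac{t_j}{b}.
\]
The choice of $B$ gives
\begin{equation}\label{eq:par}
2\tau H^2\ell\,w_j\le\theta_j\le\lambda_j/2,\qquad\text{and also}\qquad t_0\le\pi_v/8\quad\text{for all }v.
\end{equation}
Let $g^v_i(u)$ be the probability that a PageRank walk from $u$ stops at $v$ after fewer than $\ell-i$ steps. Then $g^v_\ell=0$, and for $i<\ell$,
\begin{equation}\label{eq:g}
g^v_i(u)=\eps\,\mathbf 1[u=v]+\frac{\beta}{d_u}\sum_{uu'\in E}g^v_{i+1}(u'),\qquad
\sum_vg^v_i(u)\le1,\qquad
\langle q_i,g^v_i\rangle\le\pi_v .
\end{equation}
All union bounds below range over $\mathrm{poly}(nb/\eps)$ events of probability $O(e^{-\tau})$.

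\subsection{The Weight of Heavy Tokens}

Let $X^j_i(u)$ be the total weight of the tokens of level at most $j$ that enter layer $i$ at $u$, either by a move or, for $i=0$, by the initial placement. Carries only raise levels. So $X^j_i(u)$ bounds the weight received by the station $(u,i,j)$. It also bounds the total weight sent by the stations $(u,i,j')$ with $j'\le j$.

\begin{lemma}\label{lem:tail}
With high probability, for all $i,j,u,v$,
\[
X^j_i(u)\le2q_i(u)+\theta_j\qquad\text{and}\qquad\langle X^j_i,g^v_i\rangle\le2\pi_v+\theta_j .
\]
\end{lemma}

\begin{proof}
Fix $i$, $j$ and a function $h_i\colon V\to[0,1]$. For $r<i$ define $h_r(u)=\frac\beta{d_u}\sum_{uu'\in E}h_{r+1}(u')$, and let $Z_r=\langle X^j_r,h_r\rangle/w_j$ for $r\le i$. Then $w_jZ_0=\langle q_i,h_i\rangle$.

Given the moves of the layers before $r$, the variable $Z_{r+1}$ is a sum of independent $[0,1]$ variables, and its mean is at most $Z_r$. Hence, for $a>0$, the conditional expectation of $e^{aZ_{r+1}}$ is at most $\exp((e^a-1)Z_r)$. Since $e^{1/(k+1)}-1\le1/k$ for $k\ge1$, applying this $i$ times gives
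\[
\E\exp\Big(\frac{Z_i}{2\ell}\Big)\le\exp\Big(\frac{Z_0}{2\ell-i}\Big)\le\exp\Big(\frac{Z_0}{\ell}\Big).
\]
By Markov's inequality, $Z_i\le2Z_0+2\ell\tau$ except with probability $e^{-\tau}$. By~\eqref{eq:par}, this implies $\langle X^j_i,h_i\rangle\le2\langle q_i,h_i\rangle+\theta_j$. Take $h_i$ to be the indicator of $u$, and then $h_i=g^v_i$.
\end{proof}

For $1\le j\le H$, let $C_j$ be the total weight carried into level $j$. Thus $C_H=0$.

\begin{lemma}\label{lem:carry}
On the event of Lemma~\ref{lem:tail}, $C_j\le\frac2\eps\ex_f(t_j)$ for all $1\le j\le H$. Moreover, the weight discarded at a vertex $u$ in layer $i$ is at most $8q_i(u)/B$.
\end{lemma}

\begin{proof}
The station $(u,i,j)$ receives weight at most $2q_i(u)+\lambda_j/2$, and it can send weight $\lambda_jd_u$. So the weight that it does not send is at most $(2q_i(u)-\lambda_jd_u/2)_+$. Summing over $i$ and $u$, and using $\sum_iq_i(u)\le\pi_u/\eps$, we get
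\[
C_{j+1}\le\sum_u\Big(\frac{2\pi_u}{\eps}-\frac{\lambda_jd_u}{2}\Big)_+
=\frac2\eps\sum_ud_u\Big(\frac{\pi_u}{d_u}-t_{j+1}\Big)_+=\frac2\eps\ex_f(t_{j+1}).
\]
The station discards at most one token, and only if $\lambda_j<4q_i(u)$, that is, $w_j<4q_i(u)/B$. These weights form a geometric series with sum at most $8q_i(u)/B$.
\end{proof}

\subsection{Decomposing the Error}

We cut the levels at some $J$. Up to the cut, the error is sampling noise. Above it, we use only that the total weight is small. The cut is made in the analysis alone, so we may choose a different one for each inequality that we need.

\begin{lemma}\label{lem:decomp}
With high probability there are vectors $\xi^j\in\R^n$ and $\mu^j,R^j\in\R^n_{\ge0}$, for $0\le j<H$, with the following properties.
\begin{enumerate}
\item[(a)] For all $J<H$ and all $v$, \ $|\tpi_v-\pi_v|\le 2\pi_v/b+\sum_{j\le J}|\xi^j_v|+R^J_v$.
\item[(b)] $\|R^J\|_1\le\frac4\eps\ex_f(t_{J+1})$, and $R^{H-1}=0$.
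\item[(c)] For all $j$, $v$ and $\eta\in[1/b,1]$, \ $|\xi^j_v|\le\frac1H\big(\eta\mu^j_v+\theta_j/\eta\big)$.
\item[(d)] $\mu^j_v\le2\pi_v+\theta_j$ for all $j$ and $v$, and $\|\mu^j\|_1\le\frac2\eps\ex_f(t_j)$ for $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $v$. Give a token of weight $w$ at vertex $u$ in layer $i$ the \emph{value} $w\,g^v_i(u)$. A token that has stopped at $v$ has value $w$. A token that has stopped elsewhere or vanished has value $0$. Merging preserves value, and by~\eqref{eq:g} a move preserves it in expectation. We define:
\begin{itemize}
\item $\xi^j_v$ as the total change of value caused by the moves of level $j$;
\item $\mu^j_v$ as $1/\ell$ times the sum, over the moves of level $j$, of the token's value before the move;
\item $R^J_v$ as the total value carried into level $J+1$, plus the weight of the tokens of level above $J$ that stop at $v$.
\end{itemize}
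For (a), (b) and (d), assume the event of Lemma~\ref{lem:tail}.

(a) The weight of level at most $J$ that stops at $v$ equals the initial value, plus $\sum_{j\le J}\xi^j_v$, minus the value discarded at these levels, minus the value carried into level $J+1$. The initial value $\langle q_0,g^v_0\rangle$ differs from $\pi_v$ by at most $\beta^\ell\le\eps/(nb)\le\pi_v/b$. By Lemma~\ref{lem:carry} and~\eqref{eq:g}, the discarded value is at most $\frac8B\sum_{i<\ell}\langle q_i,g^v_i\rangle\le8\ell\pi_v/B\le\pi_v/b$. Adding the weight of higher levels that stops at $v$ gives (a).

(b) Since $\sum_vg^v_i(u)\le1$, each of the two parts of $R^J_v$ sums over $v$ to at most $C_{J+1}$. Apply Lemma~\ref{lem:carry}.

(c) Reveal the moves one at a time. A move of level $j$ changes the value by at most $w_j$. The token's new value lies in $[0,w_j]$, so its conditional variance is at most $w_j$ times the old value. Thus $\xi^j_v$ is a sum of martingale differences with $W\le w_j\ell\mu^j_v$. Apply Proposition~\ref{prop:mart} with $a=1/(rH\ell w_j)$ for each $r=1,\dots,b$. With high probability,
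\[
|\xi^j_v|\le\frac{\mu^j_v}{rH}+r\tau H\ell w_j\qquad\text{for all }v,\ j\text{ and }r.
\]
Given $\eta$, take $r=\lceil1/\eta\rceil\le2/\eta$ and use~\eqref{eq:par}.

(d) The tokens of level $j$ sent in layer $i$ have total value at most $\langle X^j_i,g^v_i\rangle$. For $j\ge1$ they have total weight at most $C_j$. Average over $i$, and apply Lemmas~\ref{lem:tail} and~\ref{lem:carry}.
\end{proof}

\subsection{Individual Vertices and General Norms}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $b=\lceil16(s/\alpha+1/\alpha^2)\rceil$. Lemma~\ref{lem:time} gives the update time. Parts (c) and (d) of Lemma~\ref{lem:decomp} with $\eta=\alpha/4$ give
\[
\sum_{j\le J}|\xi^j_v|\le\frac\alpha2\pi_v+\frac{8\theta_J}{\alpha}
\le\frac\alpha2\pi_v+\min\Big\{\frac{t_J}{s},\,\alpha t_J\Big\}.
\]
Let $\rho_v=(|\tpi_v-\pi_v|-\alpha\pi_v)_+$. Since $2/b\le\alpha/8$ and $t_0\le\pi_v/8$, part (a) yields
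\[
\rho_v\le R^0_v,\qquad\text{and}\qquad\rho_v\le t_J/s+R^J_v\quad\text{for every }J.
\]
Fix an integer $k\le n$ and put $t=f^*_{\lceil k/s\rceil}$. Let $J$ be the largest level with $t_J<t$, or $J=0$ if there is none. Then either $J=H-1$ or $t_{J+1}\ge t$. In both cases, (b) and (T2) give $\|R^J\|_1\le\frac4\eps\Top_f(k/s)$. If $J\ge1$, then also $kt_J/s\le\Top_f(k/s)$ by (T1). Therefore
\begin{equation}\label{eq:rho}
\Top_\rho(k)\le\frac5\eps\Top_f(k/s)\le\frac5\eps\Top_\pi(k/s).
\end{equation}
The theorem follows from (T3) and Proposition~\ref{prop:fan}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sym}]
Suppose that $\|x^{[s]}\|\le c_1\alpha\|x\|$ for all $x$. Since $c_1\le\eps/10$, Theorem~\ref{thm:main} with parameters $s$ and $\alpha/2$ gives relative error $\alpha$.

If some $s\le n$ has this property, take $s=\sigma(c_1\alpha)$. Otherwise $\sigma(c_1\alpha)=n$, and we take $s=\lceil n/(c_1\alpha)\rceil$. This $s$ has the property by Proposition~\ref{prop:fan}, because $\Top_x(k/s)\le c_1\alpha x^*_1\le c_1\alpha\Top_x(k)$ for $1\le k\le n$. In both cases the update time is $\tO(\sigma(c_1\alpha)/\alpha^2)$.
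\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Use Theorem~\ref{thm:main} with parameters $s$ and $\alpha/2$. The power law gives $\Top_\pi(y)\le\frac{K}{1-\gamma}(y/n)^{1-\gamma}$ for all real $y\in(0,n]$. By~\eqref{eq:rho}, a suitable $s=O(\alpha^{-2/(1-\gamma)})$ ensures that for all $k\le n$,
\[
\Top_\rho(k)\le\frac{\alpha^2}{2K}\Big(\frac kn\Big)^{1-\gamma}\le\frac{\alpha^2}{2}\,k\,\pi^*_k .
\]
For $k=n$ this gives $\|\rho\|_1\le\alpha/2$, and the first claim follows. For any $k$, it shows that at most $\alpha k$ of the top $k$ vertices have $\rho_v>\alpha\pi_v/2$, which is the second claim.
\end{proof}

\subsection{The Optimal Exponent for $L_p$}

Theorem~\ref{thm:sym} already gives polylogarithmic time for fixed $p>1$ and $\alpha$. To obtain the exponent in Theorem~\ref{thm:lp}, we choose $\eta$ separately for each level.

\begin{lemma}\label{lem:sharp}
With high probability, in every symmetric norm,
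\[
\|\tpi-\pi\|\le\frac{15}{\eps}\sum_{r\in\{1,2,4,\dots\},\ r\le b}\sqrt{r/b}\;\|\pi^{[r]}\| .
\]
\end{lemma}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:decomp}, and recall that $\ex_f\le\ex_\pi$. Fix a set $S$ of $k\ge1$ vertices. Let $M$ be the maximum of $\sqrt{r/b}\,\Top_\pi(k/r)$ over real $r\in[1,b]$. We bound the sum over $S$ of each term in (a).

Let $J$ be the largest level with $t_J<\pi^*_{\lceil k/b\rceil}$, which exists by~\eqref{eq:par}. As before, (b) and (T2) give $\|R^J\|_1\le\frac4\eps\Top_\pi(k/b)\le4M/\eps$. Also, $\sum_{v\in S}2\pi_v/b\le2M$.

Now fix $j\le J$, and let $\kappa$ be the number of entries of $\pi$ that exceed $t_j$. Then $\kappa\ge k/b$.

\emph{Case $\kappa\ge k$.} This includes $j=0$. Here $kt_j\le\Top_\pi(k)$, so $\sum_{v\in S}\mu^j_v\le3\Top_\pi(k)$ by (d). Part (c) with $\eta=b^{-1/2}$ gives
\[
H\sum_{v\in S}|\xi^j_v|\le\frac{3\Top_\pi(k)+kt_j}{\sqrt b}\le4M .
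\]

\emph{Case $\kappa<k$.} Put $r=k/\kappa\in(1,b]$ and $\eta=\sqrt{r/b}$, so that $k\theta_j/\eta=\eta\kappa t_j$. By (c), (d) and (T2),
\[
H\sum_{v\in S}|\xi^j_v|\le\eta\Big(\frac2\eps\ex_\pi(t_j)+\kappa t_j\Big)\le\frac{2\eta}{\eps}\Top_\pi(\kappa)\le\frac{2M}{\eps}.
\]

There are at most $H$ levels, so altogether $\Top_{\tpi-\pi}(k)\le10M/\eps$. Rounding the maximizing $r$ down to a power of two loses a factor of at most $\sqrt2$. By (T3), it follows that $\Top_{\tpi-\pi}(k)\le\Top_y(k)$ for $y=\frac{15}\eps\sum_r\sqrt{r/b}\,\pi^{[r]}$, where we use that all vectors $\pi^{[r]}$ are sorted. Apply Proposition~\ref{prop:fan}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lp}]
We have $\|\pi^{[r]}\|_p\le r^{-1/q}\|\pi\|_p$. By Lemma~\ref{lem:sharp}, the relative error is at most
\[
\frac{15}{\eps}\,(1+\log_2b)\;b^{-\min\{1/2,\,1/q\}} .
\]
This is at most $\alpha$ for some $b=\tO(\alpha^{-\max\{2,q\}})$. Lemma~\ref{lem:time} gives the update time.
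\end{proof}

\section{Efficient Approximation for Rapidly Mixing Chains}\label{sec:chain}

We now prove Theorem~\ref{thm:chain}. The assumption on the mixing time means that, from every state, the distribution after $\tmix$ steps is within total variation distance $1/4$ of $\pi$. After $r\,\tmix$ or more steps, the distance is then at most $2^{-r}$~\cite[Section~4.5]{LP17}.

We can no longer start the tokens uniformly. Before they mix, they might all pass through a state of tiny stationary probability, and they would be merged there needlessly. Instead we start them at samples drawn in the recent past.

\paragraph{Setup.}
We prove the theorem with $2\alpha$ in place of $\alpha$, which suffices. In this section let
\[
\tau=\Big\lceil C\ln\frac{ns\,\tmix}{\alpha}\Big\rceil,\qquad
\ell=2\tau\,\tmix,\qquad
Q=\Big\lceil\frac{10\ell}{\alpha}\Big\rceil,\qquad
B=\Big\lceil\frac{8\tau sQ}{\alpha}\Big\rceil .
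\]
After $\ell$ or more steps, a walk is within distance $e^{-\tau}$ of stationarity.

A \emph{seed} is the endpoint of an independent $\ell$-step walk from a fixed state, in the chain at the time the seed is created. Seeds are never repaired. We create $Bn$ seeds initially and $B$ more after each update.

For each power of two $N\le Bn$ we keep a token process with a single level. One token starts in layer $0$ at each of the $N$ most recent seeds. A station $(u,i)$ with $i<2\ell$ that receives $c$ tokens sends $\min\{c,B\}$ of them to layer $i+1$, by independent steps of the current chain. It discards the rest. Let $Y^N_v$ be the number of tokens that reach $v$ in layer $2\ell$. The output is
\[
\tpi_v=\max_N\Big(\frac{Y^N_v}{N}-\theta_N\Big)_+,\qquad\text{where }\theta_N=\frac{\tau}{\alpha N}.
\]
The space and the preprocessing time are $\tO(nB\ell)$.

When row $u$ changes, we resample all moves at the stations of $u$, replace at most $B$ seeds in each process, and repair as in Section~\ref{sec:alg}. As in Lemma~\ref{lem:time}, each layer of each process emits $O(B\ell)$ signals. The update time is therefore $\tO(B\ell^2)=\tO(s\,\tmix^3/\alpha^2)$. The proof of Lemma~\ref{lem:dist} shows that, given the seeds, each process is distributed as a fresh run on the current chain.

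\begin{lemma}\label{lem:chain}
Fix a time and a value of $N$, and let $\Gamma=\Top_\pi(N/B)$. With high probability there is a vector $D\ge0$ with $\|D\|_1\le2\ell\ex_\pi\big(B/(4N)\big)$ such that, for all $v$,
\[
(1-\alpha-10\ell\Gamma)\pi_v-4\theta_N-D_v\;\le\;\frac{Y^N_v}{N}-\theta_N\;\le\;(1+\alpha)\pi_v .
\]
\end{lemma}

\begin{proof}
\emph{The seeds are close to stationary.} Let $P$ be the current matrix, and let $P'$ be the matrix in which one of the $N$ seeds was created. They differ in a set $S$ of at most $\lceil N/B\rceil-1\le N/B$ rows. Walks of $P$ and $P'$ started from $\pi$ can be coupled to agree until they visit $S$. The walk of $P$ is stationary, so $\pi(P')^\ell$ is within distance $\ell\pi(S)\le\ell\Gamma$ of $\pi$. Since $P'$ mixes, the law of the seed is within $2e^{-\tau}$ of $\pi(P')^\ell$.

Couple each seed, independently and optimally, with an exact sample from $\pi$. Call the seed \emph{fresh} if the two agree, and \emph{stale} otherwise. With high probability, at most $2N\ell\Gamma+2\tau$ seeds are stale.

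\emph{Few tokens are discarded.} We realize the process as follows. Run an independent walk of $2\ell$ steps from each seed, and order the walks with the fresh ones first. Initially all walks are alive. At each station the first $B$ living walks stay alive, and the others die. This choice does not depend on future steps, so the living walks have the law of the tokens. Dead walks continue to move, but they are not counted as tokens.

The fresh walks can be viewed as a subset of $N$ independent stationary walks, started at the exact samples. In each layer $i\ge\ell$, the positions of all $N$ walks are jointly within distance $Ne^{-\tau}$ of independent samples from $\pi$. So, with high probability, the bound $2N\pi_u+\tau\le2N\pi_u+B/2$ holds for the number of fresh walks at $u$ in each layer $i<\ell$, and for the number of all walks at $u$ in each layer $i\ge\ell$.

Put $t=B/(4N)$. It follows that the quantity
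\[
\sum_u(2N\pi_u-B/2)_+=2N\ex_\pi(t)
\]
bounds the number of fresh walks that die in any layer $i<\ell$, and the number of all walks that die in any layer $i\ge\ell$. At most $1/t$ entries of $\pi$ exceed $t$, so $\ex_\pi(t)\le\Top_\pi(4N/B)\le4\Gamma$ by (T2) and (T1). Hence the number $A$ of walks that enter layer $\ell$ alive satisfies
\[
N\ge A\ge N(1-10\ell\Gamma)-2\tau .
\]

\emph{The survivors mix.} Let $Z_v$ be the number of these $A$ walks that end at $v$, alive or not. Given the first $\ell$ steps, their endpoints are jointly within distance $Ne^{-\tau}$ of independent samples from $\pi$. So, with high probability, $|Z_v-A\pi_v|\le\alpha N\pi_v+\tau/\alpha$ for all $v$. Using $2\tau/N\le2\theta_N$, we obtain
\[
(1-\alpha-10\ell\Gamma)\pi_v-3\theta_N\le Z_v/N\le(1+\alpha)\pi_v+\theta_N .
\]
Finally, let $D=(Z-Y^N)/N\ge0$. Then $N\|D\|_1$ is the number of walks that die in layers $\ell,\dots,2\ell-1$, which is at most $2N\ell\ex_\pi(t)$.
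\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
The failure probability in Lemma~\ref{lem:chain} is at most $\mathrm{poly}(nB)\,e^{-\tau}$, so we may assume its conclusion for all $N$. Then $\tpi_v\le(1+\alpha)\pi_v$ for all $v$. Let $\rho_v=((1-2\alpha)\pi_v-\tpi_v)_+$.

Fix an integer $1\le k\le n$, and put $\kappa=k/s$ and $a=\Top_\pi(\kappa)$. Then $1/n\le a/\kappa\le1$. Let $N$ be the largest power of two not exceeding $B\kappa/(Qa)$. The latter number lies in $[1,Bn]$, so this $N$ is among those we maintain. We bound the three losses in Lemma~\ref{lem:chain}.
\begin{itemize}
\item By (T1), $\Gamma\le\Top_\pi(\kappa/(Qa))\le\max\{a,1/Q\}$. Hence $10\ell\Gamma\le\alpha+10\ell a$.
\item Since $1/N\le2Qa/(B\kappa)$, we have $4k\theta_N\le8\tau sQa/(\alpha B)\le a$.
\item Since $B/(4N)\ge a/\kappa\ge\pi^*_{\lceil\kappa\rceil}$, (T2) gives $\|D\|_1\le2\ell a$.
\end{itemize}
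Thus $\rho_v\le10\ell a\,\pi_v+4\theta_N+D_v$. Summing over any $k$ states gives
\[
\Top_\rho(k)\le13\,\ell\,\Top_\pi(k/s).
\]
By (T3) and Proposition~\ref{prop:fan}, $\|\rho\|\le13\ell\,\|\pi^{[s]}\|$ in every symmetric norm. In particular, $\|\rho\|_p\le13\ell\,s^{-1/q}\|\pi\|_p$. This is at most $\alpha\|\pi\|_p$ for some $s=\tO((\tmix/\alpha)^q)$, and rescaling $\alpha$ gives the last claim.
\end{proof}

\end{document}
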